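\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title[Approximation of orbitals]{Approximation of orbitals with prescribed density and occupation numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a local Schur--Horn theorem in the kinetic energy norm: the diagonal and the eigenvalues $\lambda_k$ of a density matrix on $\R^d$ can be perturbed independently, as long as the total masses agree, by a small change of its orbitals. The only assumptions are rank at least two and $\sum k^{2/d}\lambda_k<\infty$, and both are sharp for $d\ge2$. In particular, the map from Slater determinants of two or more electrons to their densities is open. For finite rank we also solve the problem in the uniform norm on compact metric spaces with a non-atomic measure.
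\end{abstract}

\maketitle

\section{Introduction}

Fix integers $d,q\ge1$, and let $\Omega=\R^d\times\{1,\dots,q\}$ be the configuration space of a particle with $q$ spin states. A \emph{density} is a function $\rho\ge0$ with $\sqrt\rho\in H^1(\Omega)$. A \emph{spectrum} is a non-zero summable sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$. Its \emph{rank} $r\le\infty$ is the number of its positive terms, and $\Lambda$ denotes the corresponding diagonal operator on the complex space $\ell^2$.

A map $\Phi\in H^1(\Omega;\ell^2)$ has two marginals, the function $|\Phi|^2$ and the Gram operator
\[ G(\Phi)=\int_\Omega\Phi(x)\Phi(x)^*\,dx, \]
where $vw^*$ is the operator $y\mapsto\langle w,y\rangle v$. Our object of study is the set
\[ \Pi(\rho,\lambda)=\{\Phi\in H^1(\Omega;\ell^2) : |\Phi|^2=\rho,\ G(\Phi)=\Lambda\}. \]
Its elements are the sequences $\Phi=(\sqrt{\lambda_k}\,\phi_k)_k$ in which the \emph{orbitals} $(\phi_k)_{k\le r}$ are orthonormal in $L^2(\Omega)$ and $\sum\lambda_k|\phi_k|^2=\rho$. The density matrix $\gamma(x,y)=\sum\lambda_k\phi_k(x)\overline{\phi_k(y)}$ then has diagonal $\rho$, eigenvalues (or occupation numbers) $\lambda_k$, and kinetic energy $\int|\nabla\Phi|^2$.

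These sets are the constraints of Kohn--Sham Density Functional Theory \cite{KS,Lieb,LLS}. If $\lambda$ consists of $N$ ones followed by zeros, $\Pi(\rho,\lambda)$ describes the Slater determinants with density $\rho$, and
\[ T_S(\rho)=\inf_{\Phi\in\Pi(\rho,\lambda)}\int_\Omega|\nabla\Phi|^2 \]
is the Kohn--Sham kinetic energy. Correlated wave functions have other spectra, usually of infinite rank. Functionals such as $T_S$ are lower semicontinuous by compactness. For upper semicontinuity one needs to know that every $\Phi\in\Pi(\rho,\lambda)$ is close to $\Pi(\rho',\lambda')$ when $(\rho',\lambda')$ is close to $(\rho,\lambda)$. This is the problem we solve.

It is a constrained form of a question of Lieb \cite[Question 2]{Lieb}, who asked whether the map from wave functions to square roots of densities is open in $H^1$; see also \cite[Conjecture 3.8]{Gar}. Bindini and De Pascale \cite{BDP} proved openness at real-valued symmetric wave functions. Bindini and Rajala \cite{BR} proved the analogous statement for continuous couplings in the uniform norm. Both constructions remove some mass and then restore the marginals by adding a product term, an operation which preserves neither determinants nor occupation numbers. Orbitals with a given density were built in \cite{Har,Lieb,ZM}, but not close to a given system. Changes of variables do preserve the spectrum \cite{BG}, but they require additional regularity and positivity of the densities. For finite matrices the possible diagonals are given by the Schur--Horn theorem \cite{Horn}, and the quantitative approximation problem for projections with constant diagonal is the Paulsen problem \cite{KLLR,HM}.

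The two constraints work against each other. Multiplication by $\sqrt{\rho'/\rho}$ destroys orthogonality, and it makes no sense where $\rho$ vanishes. Orthonormalization destroys the density. Moreover, $\Pi(\rho,\lambda)$ is not convex, and the set $\{\rho'>0\}$ may have empty interior.

We prove the following theorem.

\begin{thm}\label{thm:main}
Let $\lambda$ be a spectrum of rank $r\ge2$ such that
\begin{equation}\label{eq:W}
\sum_{k\ge1}k^{2/d}\lambda_k<\infty,
\end{equation}
and let $\Phi\in\Pi(\rho,\lambda)$. To each $\eps>0$ there corresponds $\sigma>0$ with the following property. If a density $\rho'$ and a spectrum $\lambda'$ satisfy $\int\rho'=\sum\lambda'_k$ and
\[ \norm{\sqrt{\rho'}-\sqrt\rho}_{H^1}+\sum_{k\ge1}k^{2/d}|\lambda_k'-\lambda_k|<\sigma, \]
then some $\Phi'\in\Pi(\rho',\lambda')$ satisfies $\norm{\Phi'-\Phi}_{H^1}<\eps$.
\end{thm}

The proof is in Section \ref{section:main}, where we also draw two consequences. First, every small change in the density of an $N$-electron wave function satisfying \eqref{eq:W}, with $N\ge2$, can be produced by a \emph{one-particle} isometry which moves the wave function only slightly in $H^1$ (Corollary \ref{cor:many}). All the coefficients of its expansion in Slater determinants are thus kept fixed. This applies to every finite expansion, and to every molecular bound state below the essential spectrum. Second, the Kohn--Sham, Hartree--Fock and multiconfiguration density functionals are continuous (Corollary \ref{cor:cont}). The threshold $\sigma$ depends on $\Phi$, and our proof does not give a formula for it.

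Section \ref{section:remarks} completes the picture with three remarks, all concerning the case $\lambda'=\lambda$.
\begin{enumerate}[A.]
\item If \eqref{eq:W} fails, the conclusion fails for every $\Phi$ with spectrum $\lambda$.
\item If $r=1$, the conclusion holds for all $\Phi$ exactly when $d=1$.
\item In the uniform norm on a compact metric space $X$ with a non-atomic measure, and for $r<\infty$, the conclusion holds for all $\Phi$ exactly when $\dim X<2r$.
\end{enumerate}
By Theorem \ref{thm:main}, A and B, \emph{the map $\Phi\mapsto|\Phi|$ from $\{G(\Phi)=\Lambda\}$ to the non-negative $H^1$ functions of the same $L^2$ norm is open if and only if \eqref{eq:W} holds and either $r\ge2$ or $d=1$.}

\section{Proof of Theorem \ref{thm:main}}\label{section:main}

We borrow from \cite{BDP,BR} the plan of first going below the constraint and then supplying what is missing. Here ``below'' is an inequality between operators. The missing operator will be supplied by small oscillations inside finitely many cubes on which $\Phi/|\Phi|$ has been made constant.

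The symbol $\lesssim$ hides constants depending only on $d$, and $\norm{\cdot}$ is the $L^2$ norm. Cubes are open, and $0/0=0$. For an orthogonal projection $P$ we write $P^\perp=I-P$. For vectors $a,b$ and $\theta\in[0,1]$ we have
\begin{equation}\label{eq:convex}
\big((1-\theta)a+\theta b\big)\big((1-\theta)a+\theta b\big)^*\le(1-\theta)aa^*+\theta bb^*,
\end{equation}
the difference being $\theta(1-\theta)(a-b)(a-b)^*$.

We use three standard facts on $H^1$ maps with values in a Hilbert space. Let $V_n\to V$ in $H^1$.
\begin{enumerate}
\item[(S1)] If $0\le a_n\le1$ and $a_n\to0$ locally in measure on $\{V\ne0\}$, then $a_n\nabla V_n\to0$ in $L^2$.
\item[(S2)] If a real function $\varphi$ is Lipschitz, is $C^1$ away from $0$, and vanishes at $0$, then $\varphi(V_n)\to\varphi(V)$ in $H^1$. In particular $|V_n|\to|V|$ in $H^1$.
\item[(S3)] If $w\in H^1(\Omega)$ vanishes a.e.\ on $\{V=0\}$ and $|w||\nabla V|/|V|\in L^2$, then $wV/|V|\in H^1$, and its gradient is bounded by $|\nabla w|+|w||\nabla V|/|V|$.
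\end{enumerate}
The first two follow from the chain rule and dominated convergence, since $\nabla V=0$ a.e.\ on $\{V=0\}$. For the third, differentiate $wV/\sqrt{|V|^2+t^2}$ and let $t\to0$.

If $D\ge0$ is a trace class operator with eigenvalues $e_1(D)\ge e_2(D)\ge\cdots$, we set
\[ W(D)=\sum_{k\ge1}k^{2/d}e_k(D). \]
We have $W(PDP)\le W(D)$, and $W(D)\le M^2\tr D$ if $D$ has rank at most $M$. If $A,B\ge0$ and $0\le D\le A+B$, Weyl's inequality gives $e_{2k}(D)\le e_{2k-1}(D)\le e_k(A)+e_k(B)$. Since also $e_1(D)\le\tr D$, we get
\begin{equation}\label{eq:quasi}
W(D)\le8\sum_{k\ge1}k^{2/d}\min(\tr D,e_k(A))+8W(B)\le8W(A)+8W(B).
\end{equation}

\begin{lemma}\label{lemma:weyl}
If $Q$ is a cube of side $h$ and $\Xi\in H^1(Q;\ell^2)$, then
\[ W\Big(\int_Q\Xi\Xi^*\Big)\lesssim\int_Q|\Xi|^2+h^2|\nabla\Xi|^2. \]
\end{lemma}

\begin{proof}
Let $e_k$ be the positive eigenvalues of $\int_Q\Xi\Xi^*$, with orthonormal eigenvectors $f_k$. The functions $\xi_k=e_k^{-1/2}\langle f_k,\Xi\rangle$ are orthonormal in $L^2(Q)$. The right-hand side equals $\sum e_ka_k$, where $a_k=\int_Q|\xi_k|^2+h^2|\nabla\xi_k|^2$. The $k$-th Neumann eigenvalue of $1-h^2\Delta$ on $Q$ is $\gtrsim k^{2/d}$. By the variational principle for sums of eigenvalues, $\sum_{k\le n}a_k\gtrsim\sum_{k\le n}k^{2/d}$. As $e_k$ is non-increasing, summation by parts concludes the proof.
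\end{proof}

The next lemma corrects the density and ignores the Gram operator. The idea of projecting on a sphere from a random centre is taken from the theory of Sobolev maps \cite{HKL}. We make the shift of the centre proportional to the error, which gives a pointwise bound.

\begin{lemma}\label{lemma:modulus}
Let $T_n\to T$ in $H^1(\Omega;\ell^2)$, where $T_n$ takes values in a closed subspace $F_n$ of dimension at least $2$. Let $t_n\ge0$ and $t_n\to|T|$ in $H^1$. Then there are maps $Z_n$ with values in $F_n$ such that
\[ Z_n\to0\text{ in }H^1,\qquad|T_n+Z_n|=t_n,\qquad|Z_n|\le3\big|t_n-|T_n|\big|. \]
This applies in particular to $t_n=(|T_n|^2+f_n^2)^{1/2}$, with $f_n\ge0$ and $f_n\to0$ in $H^1$. In that case
\begin{equation}\label{eq:fill}
|Z_n|\le3f_n,\qquad|Z_n||T_n|\le\tfrac32f_n^2.
\end{equation}
\end{lemma}

\begin{proof}
By (S2), $b_n=t_n-|T_n|\to0$ in $H^1$. Let $B_n$ be the unit ball of a real three-dimensional subspace of $F_n$. At every point of $\Omega$,
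\[ \int_{B_n}\frac{b_n^2}{|T_n+b_nz|^2}\,dz\lesssim a_n^2,\qquad a_n=\min\Big(1,\frac{|b_n|}{|T_n|}\Big). \]
This is clear if $|T_n|\ge2|b_n|$. Otherwise it follows from the local integrability of $|z|^{-2}$ in $\R^3$. By Fubini's theorem we can pick $z_n\in B_n$ such that $V_n=T_n+b_nz_n$ is non-zero a.e.\ on $\{b_n\ne0\}$ and
\[ \int\frac{b_n^2}{|V_n|^2}|\nabla V_n|^2\lesssim\int a_n^2\big(|\nabla T_n|+|\nabla b_n|\big)^2. \]
The right-hand side tends to zero by (S1). Since $V_n\to T$ in $H^1$, the function $w_n=t_n-|V_n|$ tends to zero in $H^1$. It also satisfies $|w_n|\le2|b_n|$. By (S3),
\[ Z_n=b_nz_n+w_nV_n/|V_n| \]
has the required properties. In the special case, $t_n\to|T|$ by (S2), and \eqref{eq:fill} follows from $0\le b_n\le f_n$ and $2b_n|T_n|\le f_n^2$.
\end{proof}

We now correct the Gram operator without touching the density, starting from the constant density on the unit cube.

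\begin{lemma}\label{lemma:model}
There is $c_0=c_0(d)>0$ with the following property. Let $v\in\ell^2$ be a unit vector, and let $D\ge0$ satisfy $\tr D\le c_0$ and $W(D)<\infty$. Then there is $U\colon[0,1]^d\to\ell^2$ with $|U|=1$, $U=v$ on the boundary, and
\[ \int UU^*=D+(1-\tr D)vv^*,\qquad\Lip(U)^2\lesssim W(D). \]
\end{lemma}

\begin{proof}
Let $w=Dv/\langle v,Dv\rangle^{1/2}$ and $D'=D-ww^*$. Then $D'\ge0$ by the Cauchy--Schwarz inequality, $D'v=0$, and $\langle v,w\rangle\ge0$. If we have solutions for $2D'$ and $2ww^*$, we get one for $D$ by compressing them in the first coordinate and placing them in the two halves of the cube. So it is enough to treat two cases. In both we take
\[ U=\sqrt{1-|V|^2}\,v+V, \]
where $V\perp v$ vanishes on the boundary, and $|V|^2\le\frac12$ because $c_0$ is small. Then $\Lip(U)\lesssim\Lip(V)$.

Enumerate the $d$-tuples of positive integers as $p(1),p(2),\dots$, with $|p(k)|\lesssim k^{1/d}$. Consider the orthonormal functions
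\[ \chi_0(y)=2^{d/2}\prod_{i=1}^d\sin(\pi y_i),\qquad\chi_k(y)=2^{d/2}\prod_{i=1}^d\sin(2\pi p_i(k)y_i)\quad(k\ge1). \]
For $k\ge1$, $\chi_k$ is odd under the reflection $y_1\mapsto1-y_1$.

Suppose first that $Dv=0$. Write $D=\sum e_kf_kf_k^*$, with $e_k$ non-increasing and $f_k\perp v$ orthonormal, and take $V=\sum_{k\ge1}\sqrt{e_k}\,\chi_kf_k$. Then $|V|^2\le2^d\tr D$, $\Lip(V)^2\lesssim W(D)$ and $\int VV^*=D$. The mixed term $\int\sqrt{1-|V|^2}\,V$ vanishes by symmetry.

Suppose now that $D=ww^*$ with $w=av+z$, $a\ge0$ and $z\perp v$. Take $V=\chi z$, where $\chi=\chi_1\cos t+\chi_0\sin t$. The integral $\int\chi\sqrt{1-\chi^2|z|^2}$ vanishes at $t=0$. At $t=\pi/2$ it is at least $2^{-1/2}\int\chi_0$, which exceeds $a$ if $c_0$ is small. Choose $t$ for which it equals $a$. Then
\[ \int UU^*=(1-|z|^2)vv^*+a(zv^*+vz^*)+zz^*=D+(1-\tr D)vv^*.\qedhere \]
\end{proof}

We say that a cube $Q$ is a \emph{plateau} of $\Psi$ with \emph{direction} $v$ if $|v|=1$, $\int_Q|\Psi|^2>0$ and $\Psi=|\Psi|v$ a.e.\ on $Q$. For a cube $Q$ of side $h$ and $s\in H^1(Q)$ we set
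\[ m(Q,s)=\int_Qs^2,\qquad K(Q,s)=1+\frac1{h^2}+\frac1{m(Q,s)}\int_Q|\nabla s|^2. \]
We carry Lemma \ref{lemma:model} to a plateau by the Knothe--Rosenblatt map. The use of this map to build orbitals is due to Zumbach and Maschke \cite{ZM}, following Harriman \cite{Har}. Energy estimates of the kind below go back to \cite{Lieb,Zum}.

\begin{lemma}\label{lemma:refill}
Let $\lambda$ be a spectrum, and let $\Psi\in H^1(\Omega;\ell^2)$ satisfy $\norm\Psi^2=\tr\Lambda$. Put $s=|\Psi|$. Suppose that $\Psi$ has disjoint plateaus $Q_1,\dots,Q_M$ with directions $v_1,\dots,v_M$, and that
\[ D=\Lambda-G(\Psi)+\sum_{k=1}^M\alpha_kv_kv_k^*\ge0,\qquad W(D)<\infty, \]
for some numbers $0<\alpha_k\le c_0m(Q_k,s)$. Then $\tr D=\sum\alpha_k$, and there is $\Psi'\in\Pi(s^2,\lambda)$, equal to $\Psi$ outside the plateaus, such that
\[ \norm{\Psi'-\Psi}_{H^1}^2\lesssim W(D)\sum_{k=1}^M\frac{\alpha_k}{\tr D}K(Q_k,s). \]
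\end{lemma}

\begin{proof}
The formula for $\tr D$ is immediate. Let $D_k=\alpha_kD/\tr D$, so that
\[ \Lambda-G(\Psi)=\sum_k(D_k-\alpha_kv_kv_k^*). \]
Fix $k$, and write $Q=Q_k=(0,h)^d$, $v=v_k$ and $m=m(Q,s)$. It suffices to find $\Psi'\in sv+H^1_0(Q;\ell^2)$ with
\begin{equation}\label{eq:local}
|\Psi'|=s,\qquad\int_Q\Psi'(\Psi')^*=D_k+(m-\alpha_k)vv^*,\qquad\norm{\Psi'-sv}^2_{H^1(Q)}\lesssim W(D_k)K(Q,s).
\end{equation}
Let $U$ be given by Lemma \ref{lemma:model} for $v$ and $D_k/m$.

Assume first that $s$ is smooth and positive on $\overline Q$. Define
\[ s_i(x_1,\dots,x_i)^2=\int s^2\,dx_{i+1}\cdots dx_d,\qquad Y_i(x)=\frac1{s_{i-1}^2}\int_0^{x_i}s_i(x_1,\dots,x_{i-1},t)^2\,dt, \]
so that $s_0^2=m$ and $s_d=s$. The triangular map $Y$ is a diffeomorphism of $\overline Q$ onto $[0,1]^d$, with Jacobian $s^2/m$. For $j\le i$,
\[ |\partial_jY_i|\le\frac1h+\frac2{s_{i-1}^2}\int_0^h|\partial_j(s_i^2)|\,dx_i\le\frac1h+\frac4{s_{i-1}}\Big(\int_0^h|\partial_js_i|^2dx_i\Big)^{1/2}. \]
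The first inequality comes from the quotient rule if $j<i$, and from $s_i^2\le h^{-1}s_{i-1}^2+\int_0^h|\partial_i(s_i^2)|\,dx_i$ if $j=i$. The right-hand side depends only on $x_1,\dots,x_{i-1}$, and $\int|\nabla s_i|^2\le\int_Q|\nabla s|^2$. Hence
\[ \int_Qs^2|\nabla Y|^2\lesssim mK(Q,s). \]
Since $|U-v|^2\le\Lip(U)^2\lesssim W(D_k)/m$, the map $\Psi'=s\,U(Y)$ satisfies \eqref{eq:local}.

In general, approximate $s$ in $H^1(Q)$ by smooth positive functions with the same value of $m$. The corresponding maps are bounded in $H^1(Q;\ell^2)$, so a subsequence converges weakly. Each component converges in $L^2(Q)$ by Rellich's theorem. All these maps have the same Gram operator, so they converge in $L^2(Q;\ell^2)$. The limit lies in $sv+H_0^1(Q;\ell^2)$ and satisfies \eqref{eq:local}.
\end{proof}

Plateaus can be created without changing either marginal. Let $Q^h(x)$ be the cube of side $h$ centred at $x$. We call $x$ \emph{regular} for $\Phi$ if it is a Lebesgue point of $\Phi$ and $\int_{Q^h(x)}|\nabla\Phi|^2=O(h^d)$ as $h\to0$. Almost every point is regular. At such a point, the Poincar\'e inequality on the cubes $Q^{2^{-j}h}(x)$ gives
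\begin{equation}\label{eq:regular}
\int_{Q^h(x)}|\Phi-\Phi(x)|^2=O(h^{d+2}).
\end{equation}

\begin{prop}\label{prop:plateau}
Let $\Phi\in\Pi(\rho,\lambda)$ and $M\ge2$. Let $x_1,\dots,x_M$ be regular points at which the values of $\Phi$ are linearly independent. Along a sequence $h\to0$ there are $\Phi_h\in\Pi(\rho,\lambda)$ such that
\begin{itemize}
\item $\Phi_h\to\Phi$ in $H^1$, and $\Phi_h=\Phi$ outside the cubes $Q^h(x_k)$;
\item each $Q^h(x_k)$ contains a plateau of $\Phi_h$, whose direction tends to $u_k=\Phi(x_k)/|\Phi(x_k)|$.
\end{itemize}
\end{prop}

\begin{proof}
Put $s=|\Phi|$, and take $h$ so small that the cubes $Q_k=Q^h(x_k)$ are disjoint. Let $\vartheta$ be a smooth function with values in $[0,\pi/2]$, supported in $\bigcup Q_k$, equal to $\pi/2$ on each $Q^{h/2}(x_k)$, and with $|\nabla\vartheta|\lesssim1/h$. Let $\theta=\sin^2\vartheta$, and define
\[ a_k=\int_{Q_k}\theta s^2,\qquad\bar u_k=\frac1{a_k}\int_{Q_k}\theta s\Phi,\qquad v_k=\frac{\bar u_k}{|\bar u_k|}. \]
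By \eqref{eq:regular}, $a_k$ is comparable to $h^d$. Since $|\Phi-su_k|\le2|\Phi-\Phi(x_k)|$, both $\bar u_k$ and $v_k$ equal $u_k+O(h)$. Thus the map $\Xi$, defined on $Q_k$ by $\Xi=\Phi-sv_k$, satisfies
\begin{equation}\label{eq:Xi}
\int_{Q_k}|\Xi|^2+h^2|\nabla\Xi|^2=O(h^{d+2}).
\end{equation}

Let $\tilde\Phi=\Phi-\theta\Xi$ and $f=|\Xi|\sin\vartheta\cos\vartheta$. Then $|\tilde\Phi|^2+f^2=s^2$. By \eqref{eq:Xi}, $\tilde\Phi\to\Phi$ and $f\to0$ in $H^1$. Let $P$ be the projection on the span $F$ of $v_1,\dots,v_M$; it converges in norm as $h\to0$. We apply the special case of Lemma \ref{lemma:modulus} to $P\tilde\Phi$ and $f$. This gives $Z$ with values in $F$ such that $\Psi=\tilde\Phi+Z$ tends to $\Phi$ in $H^1$ and $|\Psi|=s$. By \eqref{eq:fill}, $\Psi=\Phi$ where $\theta=0$, and $\Psi=sv_k$ on $Q^{h/2}(x_k)$.

We next bound $G(\Psi)$ from above. On $Q_k$ we have $P\tilde\Phi=sv_k+(1-\theta)P\Xi$, so $s\le|P\tilde\Phi|+|\Xi|$. Hence \eqref{eq:fill} gives $s|Z|\le2|\Xi|^2$ and $|Z|^2\le9\theta|\Xi|^2$. Where $\theta>0$ we write $\Psi=(1-\theta)\Phi+\theta(sv_k+Z/\theta)$ and use \eqref{eq:convex}:
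\[ \Psi\Psi^*\le(1-\theta)\Phi\Phi^*+\theta s^2v_kv_k^*+13|\Xi|^2P. \]
On the other hand,
\[ \int_{Q_k}\theta\Phi\Phi^*=a_k|\bar u_k|^2v_kv_k^*+\int_{Q_k}\theta(\Phi-s\bar u_k)(\Phi-s\bar u_k)^*. \]
The last operator is non-negative and has trace $O(h^{d+2})$. Taking traces, $a_k(1-|\bar u_k|^2)=O(h^{d+2})$. It follows that
\[ a_kv_kv_k^*\le\int_{Q_k}\theta\Phi\Phi^*+O(h^{d+2})P, \]
and therefore $G(\Psi)\le\Lambda+O(h^{d+2})P$.

The vectors $v_k$ converge to independent vectors, so $P$ is bounded by a fixed multiple of $\sum v_kv_k^*$. Consequently, for $\alpha$ equal to a suitable fixed multiple of $h^{d+2}$,
\[ D=\Lambda-G(\Psi)+\alpha\sum_kv_kv_k^*\ge0,\qquad\tr D=M\alpha. \]
Moreover, since $P^\perp\Phi=P^\perp\Xi$ on each $Q_k$,
\[ D\le2PDP+2P^\perp DP^\perp\le2PDP+2\sum_kP^\perp\Big(\int_{Q_k}\Xi\Xi^*\Big)P^\perp. \]
By \eqref{eq:quasi}, Lemma \ref{lemma:weyl} and \eqref{eq:Xi}, we get $W(D)=O(h^{d+2})$.

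Finally, choose two disjoint cubes of side $h/4$ inside each $Q^{h/2}(x_k)$. For each of them $m(\cdot,s)$ is comparable to $h^d$ and $K(\cdot,s)=O(h^{-2})$. Apply Lemma \ref{lemma:refill} with the first cube of each pair. It gives $\Phi_h\in\Pi(\rho,\lambda)$ with $\norm{\Phi_h-\Psi}_{H^1}^2=O(h^d)$. The second cube of each pair is still a plateau.
\end{proof}

When the rank is infinite, finitely many directions never span the range of $\Phi$. The part they miss produces an error which need not be small compared with the masses of the plateaus. We therefore use two generations of plateaus, and send that error to the first generation, which is fixed in advance.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(\rho_n,\lambda^n)$ be pairs with $\int\rho_n=\sum_k\lambda_k^n$, such that $s_n=\sqrt{\rho_n}\to s=\sqrt\rho$ in $H^1$ and $\sum_kk^{2/d}|\lambda_k^n-\lambda_k|\to0$. Fix $\eps>0$. It is enough to find, for large $n$, an element of $\Pi(\rho_n,\lambda^n)$ at distance $\lesssim\eps$ from $\Phi$. By \eqref{eq:W},
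\[ \omega(t)=\sum_kk^{2/d}\min(t,\lambda_k)\to0\quad\text{as }t\to0. \]
Let $\mathcal H$ be the closure of the range of $\Lambda$. Every element of $\Pi(\rho,\lambda)$ takes values in $\mathcal H$, and its values at regular points outside any null set span a dense subspace of $\mathcal H$.

Whenever we create a plateau $Q_k$, we also fix a cube $Q_k'$ compactly contained in it with $m_k=m(Q_k',s)>0$, and a cut-off $\zeta_k\in C_c^\infty(Q_k)$ equal to $1$ on $Q_k'$. We write $K_k=K(Q_k',s)$.

\smallskip
\emph{Step 1: the first plateaus.} Let $M_0=r$ if $r<\infty$, and $M_0=2$ otherwise. By Proposition \ref{prop:plateau}, after moving $\Phi$ by less than $\eps$ inside $\Pi(\rho,\lambda)$, we may assume that it has disjoint plateaus $Q_1,\dots,Q_{M_0}$ with independent directions $v_1,\dots,v_{M_0}$. Let $P_0$ be the projection on their span $F_0$, and let $S_0=\sum_{k\le M_0}v_kv_k^*$. Choose $\alpha>0$ such that
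\begin{equation}\label{eq:alpha}
2\alpha<c_0\min_{k\le M_0}m_k,\qquad\big(\omega(2M_0\alpha)+M_0^3\alpha\big)\Big(1+\sum_{k\le M_0}K_k\Big)<\eps^2.
\end{equation}
Then choose $\tau>0$ such that $72\tau P_0\le\alpha S_0$.

\smallskip
\emph{Step 2: more plateaus.} We arrange that $\Phi$ has disjoint plateaus $Q_1,\dots,Q_M$, including the previous ones, with independent directions $v_1,\dots,v_M$ such that
\begin{equation}\label{eq:tau}
\norm{P^\perp\Phi}^2<\tau,
\end{equation}
where $P$ is the projection on their span $F$.

If $r<\infty$, take $M=M_0$, so that $F=\mathcal H$. If $r=\infty$, choose regular points $x_3,\dots,x_M$ outside $\overline{Q_1}\cup\overline{Q_2}$, with $M\ge4$, such that $v_1,v_2,\Phi(x_3),\dots,\Phi(x_M)$ are independent and their span satisfies \eqref{eq:tau}. Apply Proposition \ref{prop:plateau} to these points. For small $h$ it moves $\Phi$ by less than $\eps$, leaves it unchanged on $Q_1\cup Q_2$, and preserves the independence and \eqref{eq:tau}.

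Let $S=\sum_{k\le M}v_kv_k^*$, and choose $\beta>0$ such that
\begin{equation}\label{eq:beta}
M^3\beta\le\alpha,\qquad\beta<c_0\min_{k\le M}m_k,\qquad\beta\sum_{k\le M}K_k\le\alpha.
\end{equation}

\smallskip
\emph{Step 3: making room.} For $0<\delta<\frac12$, let $f=\sqrt{2\delta-\delta^2}\,|P^\perp\Phi|$. Apply the special case of Lemma \ref{lemma:modulus} to $P_0\Phi$ and $f$, along a sequence $\delta\to0$. We obtain $Z$ with values in $F_0$ and $|Z|^2\le18\delta|P^\perp\Phi|^2$, such that
\[ \Theta=\Phi-\delta P^\perp\Phi+Z \]
tends to $\Phi$ in $H^1$. This map satisfies
\begin{equation}\label{eq:Theta}
|\Theta|=s,\qquad|P^\perp\Theta|\le(1-\delta)s,\qquad\Theta=sv_k\text{ on }Q_k.
\end{equation}
We write $\Theta=(1-\delta)\Phi+\delta(P\Phi+Z/\delta)$ and use \eqref{eq:convex} twice, followed by \eqref{eq:tau}:
\[ G(\Theta)\le(1-\delta)\Lambda+2\delta\,G(P\Phi)+\frac2\delta G(Z)\le(1-\delta)\Lambda+2\delta\norm\Phi^2P+36\tau P_0. \]
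Fix $\delta$ so small that $\norm{\Theta-\Phi}_{H^1}<\eps$ and $8\delta\norm\Phi^2P\le\beta S$. Then
\begin{equation}\label{eq:room}
G(\Theta)\le(1-\delta)\big(\Lambda+\alpha S_0+\tfrac12\beta S\big).
\end{equation}

\smallskip
\emph{Step 4: matching the density.} Let $g_n=\min(1,s_n/s)$. By (S1) and (S3),
\[ g_n\Theta=\Theta-(s-s_n)_+\Theta/s\to\Theta\quad\text{in }H^1. \]
Let $A_n$ be the diagonal operator with entries $\min(1,\sqrt{\lambda_k^n/\lambda_k})$ if $\lambda_k>0$, and $1$ otherwise. It is a contraction, it tends strongly to $I$, and $A_n\Lambda A_n\le\Lambda^n$.

For large $n$ put $v_k^n=A_nv_k/|A_nv_k|$, and define $F^n,P^n,S_0^n,S^n$ as above, with $v_k^n$ in place of $v_k$. Then $v_k^n\to v_k$, $P^n\to P$ in norm, $F^n=A_nF$, $A_nS_0A_n\le S_0^n$ and $A_nSA_n\le S^n$. Set
\[ \Theta_n=g_nA_n\Theta+\sum_{k\le M}\zeta_k\big(s_n-g_ns|A_nv_k|\big)v_k^n. \]
The sum takes values in $F^n$ and tends to zero in $H^1$. Thus $\Theta_n\to\Theta$ in $H^1$, and $\Theta_n=s_nv_k^n$ on $Q_k'$. By \eqref{eq:Theta},
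\[ |(P^n)^\perp\Theta_n|=g_n|(P^n)^\perp A_nP^\perp\Theta|\le(1-\delta)s_n. \]
The function $\sqrt{a^2-b^2}$ extends from the cone $\{0\le b\le(1-\delta)a\}$ to a positively homogeneous function which is smooth on $\R^2\setminus\{0\}$. By (S2),
\[ t_n=\big(s_n^2-|(P^n)^\perp\Theta_n|^2\big)^{1/2}\to|P\Theta|\quad\text{in }H^1. \]
Apply Lemma \ref{lemma:modulus} to $P^n\Theta_n$ and $t_n$, in the subspace $F^n$, and put $\Psi_n=\Theta_n+Z_n$. Then
\[ |\Psi_n|=s_n,\qquad\Psi_n\to\Theta\text{ in }H^1,\qquad\Psi_n=s_nv_k^n\text{ on }Q_k'. \]
Also $\Psi_n=g_nA_n\Theta+E_n$, where $E_n$ takes values in $F^n$ and $\norm{E_n}\to0$. From \eqref{eq:convex}, $g_n\le1$ and \eqref{eq:room} we get, for large $n$,
\[ G(\Psi_n)\le\frac{A_nG(\Theta)A_n}{1-\delta}+\frac{\norm{E_n}^2}\delta P^n\le\Lambda^n+\alpha S_0^n+\beta S^n. \]

\smallskip
\emph{Step 5: matching the spectrum.} Let $B_n=\alpha S_0^n+\beta S^n$ and $D_n=\Lambda^n-G(\Psi_n)+B_n$. We have
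\[ 0\le D_n\le\Lambda^n+B_n,\qquad\alpha\le\tr D_n=M_0\alpha+M\beta\le2M_0\alpha. \]
By \eqref{eq:quasi} and \eqref{eq:beta}, $W(B_n)\lesssim M_0^3\alpha+M^3\beta\lesssim M_0^3\alpha$. Using \eqref{eq:quasi} again,
\[ \limsup_{n\to\infty}W(D_n)\lesssim\omega(2M_0\alpha)+M_0^3\alpha. \]
We apply Lemma \ref{lemma:refill} to $\Psi_n$, $\lambda^n$ and the plateaus $Q_k'$, with $\alpha_k=\alpha+\beta$ for $k\le M_0$ and $\alpha_k=\beta$ otherwise. Since $m(Q_k',s_n)\to m_k$, this is allowed for large $n$. Since $K(Q_k',s_n)\to K_k$, the resulting maps $\Psi_n'\in\Pi(\rho_n,\lambda^n)$ satisfy, by \eqref{eq:beta} and \eqref{eq:alpha},
\[ \limsup_{n\to\infty}\norm{\Psi_n'-\Psi_n}_{H^1}^2\lesssim\big(\omega(2M_0\alpha)+M_0^3\alpha\big)\Big(1+\sum_{k\le M_0}K_k\Big)<\eps^2. \]
Each of the five steps has moved the map by $\lesssim\eps$, and the proof is complete.
\end{proof}

We turn to wave functions. Let $N\ge2$, and let $\psi\in H^1(\Omega^N)$ be antisymmetric with $\norm\psi=1$. Its Schmidt decomposition in the first variable reads
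\begin{equation}\label{eq:schmidt}
\psi=N^{-1/2}\sum_{k\le r}\sqrt{\lambda_k}\,\phi_k\otimes\xi_k,
\end{equation}
with $(\phi_k)$ and $(\xi_k)$ orthonormal. The $\lambda_k$ are the occupation numbers of $\psi$, and $\rho_\psi=\sum\lambda_k|\phi_k|^2$ is its density. The rank satisfies $r\ge N$, with equality exactly for Slater determinants. If $E$ is the closed span of the $\phi_k$, then $\psi\in E^{\otimes N}$ by antisymmetry.

\begin{corollary}\label{cor:many}
Suppose that the occupation numbers of $\psi$ satisfy \eqref{eq:W}. Let $\sqrt{\rho_n}\to\sqrt{\rho_\psi}$ in $H^1$, with $\int\rho_n=N$. For large $n$ there are linear isometries $U_n\colon E\to L^2(\Omega)$ such that $\psi_n=U_n^{\otimes N}\psi$ has density $\rho_n$, and $\psi_n\to\psi$ in $H^1(\Omega^N)$. In particular, the map $\psi\mapsto\sqrt{\rho_\psi}$ is open on the set of Slater determinants.
\end{corollary}

\begin{proof}
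By \eqref{eq:schmidt}, $\Phi=(\sqrt{\lambda_k}\phi_k)_k$ belongs to $\Pi(\rho_\psi,\lambda)$. Theorem \ref{thm:main} gives $\Phi_n=(\sqrt{\lambda_k}\phi_k^n)_k\in\Pi(\rho_n,\lambda)$ converging to $\Phi$ in $H^1$. Define $U_n\phi_k=\phi_k^n$. These isometries converge strongly to the inclusion of $E$, hence $\psi_n\to\psi$ in $L^2$. Let $V_n=U_n^{\otimes(N-1)}$. The vectors $V_n\xi_k$ are orthonormal and $\psi_n=N^{-1/2}\sum\sqrt{\lambda_k}\phi_k^n\otimes V_n\xi_k$. Therefore $\psi_n$ has density $\rho_n$, and
\[ \norm{\nabla_1(\psi_n-\psi)}\le N^{-1/2}\norm{\nabla(\Phi_n-\Phi)}+\norm{(I\otimes V_n)\nabla_1\psi-\nabla_1\psi}\to0. \]
The other variables are handled by antisymmetry.
\end{proof}

\begin{remark}
Condition \eqref{eq:W} holds if $\psi\in H^2$ and $|x|^2\psi\in L^2$. Indeed, for $L=-\Delta+|x|^2$ we then have $\sum\lambda_k\norm{L\phi_k}^2<\infty$. The $k$-th eigenvalue of $L^2$ is comparable to $k^{2/d}$, and we conclude as in Lemma \ref{lemma:weyl}. This covers all the eigenfunctions of atomic and molecular Hamiltonians below the essential spectrum, since they lie in $H^2$ and decay exponentially \cite[Section XIII.11]{RS}.
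\end{remark}

Let $c\ge0$ be a measurable function on $\Omega^N$ such that the form $\mathcal E(\psi)=\int|\nabla\psi|^2+c|\psi|^2$ is continuous on $H^1$. The Coulomb repulsion in dimension $3$ is an example. For $N\le R<\infty$ define
\[ \mathcal F_R(\rho)=\inf\{\mathcal E(\psi) : \psi\text{ antisymmetric of rank at most }R,\ \rho_\psi=\rho\}. \]
This is the multiconfiguration functional with $R$ orbitals. For $R=N$ it is the Hartree--Fock functional, and for $R=N$, $c=0$ it is $T_S$. It is finite for every density of mass $N$ \cite[Theorem 1.2]{Lieb}.

\begin{corollary}\label{cor:cont}
If $\sqrt{\rho_n}\to\sqrt\rho$ in $H^1$ and $\int\rho_n=N$, then $\mathcal F_R(\rho_n)\to\mathcal F_R(\rho)$.
\end{corollary}

\begin{proof}
Corollary \ref{cor:many} preserves the rank, so $\limsup\mathcal F_R(\rho_n)\le\mathcal F_R(\rho)$. Conversely, almost minimizers $\psi_n$ are bounded in $H^1$, and $|\psi_n|^2$ is tight because $\rho_n\to\rho$ in $L^1$. Every subsequence thus has a further subsequence which converges in $L^2$ and weakly in $H^1$. The limit has density $\rho$ and rank at most $R$, and $\mathcal E$ is weakly lower semicontinuous.
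\end{proof}

\begin{remark}
All these results remain true if only the spin-summed density is prescribed. To see this, regard $\Phi$ as a map from $\R^d$ to $(\ell^2)^q$ and apply Lemma \ref{lemma:modulus}. The moduli of the $q$ components of the corrected maps give densities on $\Omega$ which have the prescribed sum, and which converge by (S2).
\end{remark}

\section{Remarks on Theorem \ref{thm:main}}\label{section:remarks}

Throughout this section the spectrum is kept fixed.

\subsection*{A. The summability condition cannot be weakened}Every spectrum occurs as the Gram operator of some $\Phi\in H^1$: take as orbitals disjointly supported translates of one bump function. Suppose that \eqref{eq:W} fails, and let $\Phi\in\Pi(\rho,\lambda)$. Cutting off and normalizing, we find compactly supported densities $\rho_n$ of the same mass with $\sqrt{\rho_n}\to\sqrt\rho$ in $H^1$. By Lemma \ref{lemma:weyl} and \eqref{eq:quasi}, every compactly supported $\Phi'\in H^1$ has $W(G(\Phi'))<\infty$. Hence $\Pi(\rho_n,\lambda)$ is empty for every $n$.

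For the same reason, \eqref{eq:W} is necessary in Corollary \ref{cor:many}. The corollary thus answers Lieb's question for precisely those fermionic wave functions for which a change of orbitals can answer it.

\subsection*{B. A single orbital}

Let $r=1$. Then $\Phi$ is a complex function $\phi$, and the constraint on $G$ follows from the one on the density. Put $s=|\phi|$.

For $d\ge2$ a vortex is an obstruction. Take $\phi$ proportional to $(x_1+ix_2)e^{-|x|^2}$, and let $s_n$ be the multiple of $(x_1^2+x_2^2+1/n)^{1/2}e^{-|x|^2}$ with the same $L^2$ norm. Then $s_n\to s$ in $H^1$ and uniformly. Suppose that $\phi_n\to\phi$ in $H^1$ and $|\phi_n|=s_n$. The map $u_n=\phi_n/s_n$ is locally $H^1$ with values in the unit circle. Hence
\[ j_n=\operatorname{Im}(\bar u_n\nabla u_n)=s_n^{-2}\operatorname{Im}(\bar\phi_n\nabla\phi_n) \]
satisfies $\partial_1j_{n,2}-\partial_2j_{n,1}=2\operatorname{Im}(\partial_1\bar u_n\,\partial_2u_n)=0$ in the sense of distributions.

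Test this identity with $\zeta=\zeta_1(x_1,x_2)\zeta_2(x_3,\dots,x_d)$, where $\zeta_1=1$ near the origin and $\int\zeta_2=1$. On the supports of $\partial_1\zeta$ and $\partial_2\zeta$, the field $j_n$ converges in $L^1$ to $\nabla\arg(x_1+ix_2)$. The curl of this limit, tested with $\zeta$, equals $2\pi$. This is a contradiction.

For $d=1$ we work on each copy of $\R$ separately. Given $\eps>0$, choose finitely many compact intervals, in distinct components of $\{\phi\ne0\}$, whose union $J$ satisfies $\int_{\R\setminus J}|\phi|^2+|\phi'|^2<\eps^2$. Each bounded component of $\R\setminus J$ contains an interval $[y,y+h]$ with $\phi(y)=0$. Extend $u=\phi/s$ from $J$ to a continuous map into the unit circle, which turns with speed at most $\pi/h$ on these intervals and is locally constant elsewhere outside $J$. As $s(y)=0$,
\[ \int_y^{y+h}s^2|u'|^2\le\pi^2\int_y^{y+h}|s'|^2, \]
and so $\norm{su-\phi}_{H^1}\lesssim\eps$. Since $u'\in L^2$ and $H^1(\R)\subset L^\infty$, we have $s_nu\to su$ in $H^1$ whenever $s_n\to s$ in $H^1$. This is the required approximation.

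\subsection*{C. The uniform norm}

Finally we return to the setting of \cite{BR}. Let $X$ be a compact metric space, and let $\mu$ be a non-atomic Borel probability measure with full support. For $\Phi\in C(X;\C^r)$ put $G(\Phi)=\int\Phi\Phi^*d\mu$. The answer now depends on the covering dimension of $X$, which plays no role for general couplings.

\begin{thm}\label{thm:uniform}
For a spectrum $\lambda$ of finite rank $r$, the following are equivalent.
\begin{enumerate}[(i)]
\item Whenever $\Phi\in C(X;\C^r)$ satisfies $G(\Phi)=\Lambda$, and continuous functions $\rho_n\ge0$ of integral $\tr\Lambda$ converge uniformly to $|\Phi|^2$, there are continuous maps $\Phi_n$ converging uniformly to $\Phi$ with $|\Phi_n|^2=\rho_n$ and $G(\Phi_n)=\Lambda$ for large $n$.
\item $\dim X<2r$.
\end{enumerate}
\end{thm}

\begin{proof}
By \cite[Theorems VI.1 and VI.2]{HW}, condition (ii) holds if and only if the nowhere vanishing maps are dense in $C(X;\C^r)$.

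Suppose that $V$ is not a uniform limit of nowhere vanishing maps. Its values span $\C^r$, as otherwise we could add a small vector outside their span. So $G(V)$ is invertible. Then (i) fails for $\Phi=\Lambda^{1/2}G(V)^{-1/2}V$ and $\rho_n$ proportional to $|\Phi|^2+1/n$.

Now assume (ii). Choose nowhere vanishing maps $V_n\to\Phi$, and put $u_n=V_n/|V_n|$ and $s_n=\sqrt{\rho_n}$. Then $s_nu_n\to\Phi$ uniformly, which settles the case $r=1$.

For $r\ge2$, fix points $x_1,\dots,x_r$ at which the values of $\Phi$ are independent, and let $v_k=\Phi(x_k)/|\Phi(x_k)|$. The implied constants below depend only on $\Phi$ and on these points. Given a small $\eps>0$, take disjoint open balls $B_k\ni x_k$ on which $|\Phi|$ is bounded away from zero and, for large $n$, $|u_n-v_k|\le\eps$. Fix $m>0$ with $2m<\int_{B_k}|\Phi|^2d\mu$ for all $k$.

There is a continuous function $\varphi_k\ge0$ with $\{\varphi_k>0\}=B_k$ whose positive level sets are $\mu$-negligible. To construct it, take a dense sequence $(y_j)$ in $X$ and independent uniform random numbers $t_j\in[0,1]$, and set
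\[ \varphi_k(x)=\operatorname{dist}(x,X\setminus B_k)\exp\Big(\sum_j2^{-j}t_j\operatorname{dist}(x,y_j)\Big). \]
Two distinct points of $B_k$ almost surely receive different values. The diagonal is $\mu\otimes\mu$-negligible, so by Fubini's theorem almost every choice of $(t_j)$ works.

It follows that the function
\[ Y_k(x)=\int_{\{\varphi_k>\varphi_k(x)\}}\rho_n\,d\mu \]
is continuous. It carries the measure $\rho_n\mu$ on $B_k$ to the Lebesgue measure on $[0,\int_{B_k}\rho_nd\mu]$. For large $n$ it exceeds $2m$ outside $B_k$.

Let $\theta\colon\R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,m]$ and to $0$ on $[2m,\infty)$. On each $B_k$ replace $u_n$ by the normalization of $(1-\theta(Y_k))u_n+\theta(Y_k)v_k$, and call the new map $\tilde u_n$. This is a change of size $O(\eps)$ on a set of $\rho_n\mu$-measure at most $2rm$. Hence $G(s_n\tilde u_n)=\Lambda+O(\eps m)$ for large $n$, and
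\[ D=\Lambda-G(s_n\tilde u_n)+\alpha\sum_kv_kv_k^*\ge0,\qquad\tr D=r\alpha, \]
for some $\alpha=O(\eps m)$.

Apply Lemma \ref{lemma:model}, with $d=1$, to $v_k$ and $D/(rm)$. It gives curves $U_k$ in $\C^r$ with $|U_k-v_k|=O(\sqrt\eps)$. Define $\Phi_n=s_nU_k(Y_k/m)$ on $\{Y_k\le m\}$, and $\Phi_n=s_n\tilde u_n$ elsewhere. This map is continuous, it has modulus $s_n$, and
\[ G(\Phi_n)=G(s_n\tilde u_n)+\sum_k\Big(\frac Dr-\alpha v_kv_k^*\Big)=\Lambda. \]
For large $n$ its uniform distance from $\Phi$ is $O(\sqrt\eps)$. A diagonal argument as $\eps\to0$ gives (i).
\end{proof}

If $r=N$ and $\Lambda=I$, the function $|\det(\phi_k(x_j))|^2/N!$ is a continuous coupling on $X^N$, and each of its marginals equals $|\Phi|^2/N$. So, when $\dim X<2N$, the approximation theorem of \cite{BR} for equal marginals holds within the class of these determinantal couplings.

\end{document}
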